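\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cb}{\langle C\rangle}

\title{Bootstraps Shrink Singular Correlation Matrices\\ Toward Powers of the True Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I determine the inverse of the average of $k$ bootstrapped correlation matrices, for $t$ Gaussian observations of $n$ objects with any well-conditioned population correlation matrix $R$. If $n\ll t^2$ and $k\gg 1+n/t$, with polynomial margins, the average is spectrally equivalent to $C+R^{\circ3}/(2t)$, where $C$ is the sample matrix and $R^{\circ3}$ is the entrywise cube of the unknown $R$. When $n$ lies between any two consecutive powers of $t$, the rescaled inverse estimates the inverse of an explicit combination of odd entrywise powers of $R$. This holds down to the invertibility threshold $k\simeq\frac{e}{e-1}\frac nt$, and gives the exact limit of the out-of-sample portfolio risk. For exponentially decaying correlations along a line, this risk stays within a constant factor of the optimum, while every rotationally invariant estimator, including the oracle one, can lose an arbitrarily large factor.
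\end{abstract}

\section{Introduction}

Portfolio selection and many other procedures need the inverse of the correlation matrix of $n$ objects, and the Pearson matrix of $t\le n$ observations has none. The usual remedies are linear and non-linear shrinkage~\cite{lw04,lw17,bbp}. They are rotationally invariant, so they treat all directions of the null space alike. When $n\gg t$, the null space is almost the whole space.

Bongiorno~\cite{bon} proposed instead to average the correlation matrices of $k$ bootstrap copies of the data. By a general-position argument he predicted that the average becomes positive-definite at $k\simeq\frac e{e-1}\frac nt$, and he left its performance as an open question. Wang, Du and Fan~\cite{wdf} proved positive-definiteness for continuous data under mild conditions, and consistency at fixed $n$. The average is also the limiting member of the filters of Ref.~\cite{bc}. Positive-definiteness, however, does not tell us what the bootstrap puts in the null space, and this is what determines the inverse.

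In this work, I show that the bootstrap fills the null space with entrywise powers of the \emph{population} correlations. I compute these powers, the noise caused by a finite $k$, and the resulting risk. In particular, bootstrap averaging recovers information that no cleaning of the eigenvalues can reach.

Some earlier ideas are close. For a single coefficient, the cube appears in the classical bias formula $\E r\approx\rho-\rho(1-\rho^2)/(2t)$~\cite{hot}. Entrywise powers of the sample matrix were proposed as a noise filter in Ref.~\cite{gk}. The splitting of a kernel matrix into a low-rank part and a remainder when $n$ is polynomial in $t$ comes from Refs.~\cite{gmmm,mis}; see Refs.~\cite{bz,fmpw} for recent results on non-linear features. Those works assume independent feature vectors, which here means $R=I$. Correlated samples with linear features are treated in Ref.~\cite{azp}. I combine the splitting with Gaussian integration by parts, as used for resolvents~\cite{ps} and Wiener chaos~\cite{np}, and with a block version of the distance method of Ref.~\cite{rv}.

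\section{The Inverse of the Bootstrap Average}

Let $X\in\mathbb R^{n\times t}$ have independent $\mathcal N(0,R)$ columns, where $R$ is a correlation matrix. Other means and variances would not change any Pearson matrix. Let $C$ be the Pearson matrix of $X$. A bootstrap copy consists of $t$ columns drawn uniformly with replacement. Let $C^{(1)},\dots,C^{(k)}$ be the Pearson matrices of independent copies, with $C^{(b)}=0$ if all draws coincide, and let $\Cb=k^{-1}\sum_bC^{(b)}$.

Fix $\Lambda>1$ and $0<\delta\le\frac12$. Throughout, $t\to\infty$ and
\[
\Lambda^{-1}I\preceq R\preceq\Lambda I,\qquad k\le t^\Lambda .
\]
The entrywise powers $R^{\circ d}$ obey the same bounds as $R$, by Schur's product theorem. I write $\tau=n^{-1}\tr$, and ``w.h.p.'' for ``with probability tending to one''.

The first result includes the limit of fixed $n/t$.

\begin{theorem}\label{t1}
If $n\le t^{2-\delta}$ and $k\ge t^\delta(1+n/t)$, then w.h.p.
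\[
(1-t^{-\delta/3})\Big(C+\frac{R^{\circ3}}{2t}\Big)\preceq\Cb\preceq(1+t^{-\delta/3})\Big(C+\frac{R^{\circ3}}{2t}\Big).
\]
\end{theorem}

For larger $n$ the target changes. Fix an integer $\ell\ge1$. For $0\le j\le\ell/2$ put
\[
\alpha_j=(-1)^j2^{\ell/2-j}\binom{-1/2}{\ell-j}\binom{\ell-j}{j},\qquad c_{2\ell-2j+1}=\alpha_j^2\,(2j)!\,(\ell-2j)!,
\]
let all other $c_d$ be zero, and define
\[
T=T_\ell=\sum_dc_dR^{\circ d}.\qquad\text{Thus}\quad T_1=\tfrac12R^{\circ3},\quad T_2=\tfrac12R^{\circ3}+\tfrac98R^{\circ5}.
\]
The number of copies enters through $\gamma=\lim kt/n$. With $w$ a Poisson variable of mean one, define $m>0$ and $\beta$ by
\begin{equation}\label{mb}
f(z)=\E\frac{zw}{1+zw/\gamma},\qquad f(m)=1,\qquad\beta=\frac1{mf'(m)}-1 .
\end{equation}
Since $f$ increases to $\gamma(1-1/e)$, a solution exists exactly when $\gamma>\frac e{e-1}$. The constant $\beta$ diverges at this threshold, and $m=1$, $\beta=0$ for $\gamma=\infty$.

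\begin{theorem}\label{t2}
Let $t^{\ell+\delta}\le n\le t^{\ell+1-\delta}$ and $kt/n\to\gamma\in(\frac e{e-1},\infty]$. Then $\Cb$ is invertible w.h.p. For deterministic unit vectors $a,a'$ and deterministic symmetric $B$ of bounded norm, the vector $u=t^{-\ell}\Cb^{-1}a$ satisfies
\begin{align}
a'^\top u&=m\,a'^\top T^{-1}a+o_P(1),\label{one}\\
u^\top Bu&=m^2\big[a^\top T^{-1}BT^{-1}a+\beta\,\tau(BT^{-1})\,a^\top T^{-1}a\big]+o_P(1).\label{two}
\end{align}
\end{theorem}

For $\gamma<\frac e{e-1}$ the average is singular w.h.p., since the ranks of the copies add up to about $(1-1/e)kt<n$~\cite{bon}. Above the threshold, Eqs.~\eqref{one}--\eqref{two} have the form known for weighted sample covariance matrices~\cite{azp}. In this sense, $k$ copies act like $kt$ \emph{new} observations from $\mathcal N(0,T)$, with Poisson weights.

Given an estimate $\widehat R$, the minimum-variance weights under the constraint $a^\top v=1$ are $v=\widehat R^{-1}a/a^\top\widehat R^{-1}a$. Their realized risk is $\mathcal R(\widehat R)=v^\top Rv$. If $a$ is the vector of standardized expected returns, this is the inverse squared Sharpe ratio. Call a symmetric invertible $\widehat R$ \emph{rotationally invariant} if it commutes with $C$ and is a multiple of the identity on $\ker C$. Its eigenvalues may depend on $X$, $R$ and $a$.

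\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{t2},
\begin{equation}\label{risk}
\mathcal R(\Cb)=\frac{a^\top T^{-1}RT^{-1}a}{(a^\top T^{-1}a)^2}+\beta\,\frac{\tau(RT^{-1})}{a^\top T^{-1}a}+o_P(1),
\end{equation}
whereas $\mathcal R(\widehat R)\ge a^\top Ra-o_P(1)$ uniformly over rotationally invariant $\widehat R$. If $R_{ij}=e^{-|z_i-z_j|}$ with real $z_i$, and $p=2\ell+1$, then
\begin{equation}\label{markov}
\frac{\mathcal R(\Cb)}{\mathcal R(R)}\le\frac{(p^2+1)^2}{4p^2}+\beta p^2+o_P(1).
\end{equation}
For $R_{ij}=\rho^{|i-j|}$ and $a=e_i$ with $1<i<n$, the same ratio is at least $\frac{1+\rho^2}{1-\rho^2}-o_P(1)$ for every rotationally invariant estimator.
\end{corollary}

\section{The Gram Matrix of Correlated Polynomial Features}

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and product. I write $Y\prec\zeta$, or $Y=O_\prec(\zeta)$, if $\|Y\|_{L^q}\le C_{q,\eta}t^\eta\zeta$ for all $q\ge1$ and $\eta>0$, uniformly in any indices. This relation is preserved by products, averages, conditional expectations and maxima over polynomially many indices.

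All polynomials have degree bounded independently of $t$. For a polynomial $Y$ of a centered Gaussian vector $x$, let $Y_d$ be its Hermite component of degree $d$. Put $\Sigma(Y)=\E YY^\top=\sum_d\Sigma(Y_d)$ and $\dot Y=\nabla Y(x)x^\circ$, where $x^\circ$ is an independent copy of $x$. If $x$ is standard and $Y$ is a vector, then $\Sigma(\nabla Y)=\sum_dd\,\Sigma(Y_d)$. In every normed space, with constants depending only on $q$ and the degree,
\begin{equation}\label{poly}
\|Y\|_{L^q}+\|Y_d\|_{L^q}+\|\dot Y\|_{L^q}\lesssim\|Y\|_{L^1},\qquad\|Y-\E Y\|_{L^q}\le\tfrac\pi2\|\dot Y\|_{L^q}.
\end{equation}
The bound on $Y$ is the equivalence of moments~\cite[Ch.~3]{dg}, and the last bound is the Maurey--Pisier inequality~\cite{pis}. The other two follow by interpolation: $Y_d$ is a fixed linear combination of Ornstein--Uhlenbeck averages of $Y$, and $\dot Y$ is one of values $Y(x\cos\vartheta+x^\circ\sin\vartheta)$.

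For independent matrices $Y_i$ of polynomial size, symmetrization and the non-commutative Khintchine inequality give~\cite{rud,tro}
\begin{equation}\label{nck}
\begin{gathered}
\E\Big\|\sum_i(Y_i-\E Y_i)\Big\|^2\lesssim\log t\sum_i\E\|Y_i\|^2,\\
\E\Big\|\sum_i(Y_iY_i^\top-\E Y_iY_i^\top)\Big\|\lesssim\sqrt{\sigma\omega\log t}+\omega\log t,
\end{gathered}
\end{equation}
where $\sigma=\|\sum_i\E Y_iY_i^\top\|$ and $\omega=\E\max_i\|Y_i\|^2$.

Let $x_1,\dots,x_n\in\mathbb R^t$ be the rows of $X$. Given vector polynomials $\Phi^i$, let $H$ have rows $\Phi^i(x_i)^\top$, and put $J_i=\nabla\Phi^i(x_i)$. If $g\sim\mathcal N(0,I_t)$ is a linear combination of the rows, then $x_i=r_ig+x_i^\perp$, with the $x_i^\perp$ independent of $g$ and $\sum_ir_i^2\le\Lambda$. In particular $\sum_iR_{ij}^2\le\Lambda$. Let $\E_g$ integrate over $g$ alone. If a matrix function $\Theta$ is $L$-Lipschitz in Frobenius norm, the Gaussian Poincar\'e inequality gives
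\begin{equation}\label{infl}
\E\|\Theta(H)-\E_g\Theta(H)\|_F^2\le L^2\sum_ir_i^2\,\E\|J_i\|_F^2\lesssim L^2\max_i\E\|\Phi^i\|^2 .
\end{equation}

\begin{lemma}\label{gram}
Let $Y_i$ be a matrix polynomial of $x_i$.
\begin{enumerate}
\item[(a)] If $\E Y_i=0$, then $\|\sum_iY_i\|^2\prec\sum_i\E\|Y_i\|^2$. The same holds in Frobenius norm.
\item[(b)] $\|\sum_i(Y_iY_i^\top-\E Y_iY_i^\top)\|\prec\sqrt{\sigma\omega}+\omega$, where $\sigma=\|\sum_i\E Y_iY_i^\top\|$ and $\omega=\max_i\E\|Y_i\|^2$.
\item[(c)] If $\E\|\Phi^i\|^2\le\alpha^2$, $\E\|J_i\|^2\le\zeta^2$ and $\|\E H^\top H\|\le\zeta^2$, then $\|HH^\top-\E HH^\top\|\prec\zeta(\alpha+\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add to $\Lambda^{-1/2}X$ an independent matrix with $\mathcal N(0,I-R/\Lambda)$ columns. The sum has independent standard rows $\tilde x_i$, and $\E[Y_d(\tilde x_i)\mid X]=\Lambda^{-d/2}Y_d(x_i)$ for every polynomial $Y$. By Jensen's inequality and Eq.~\eqref{poly}, the moments of a sum of polynomials of single rows are at most a constant times those for independent rows, in any norm. So (a) and (b) follow from Eqs.~\eqref{poly} and~\eqref{nck}, or from orthogonality in the Frobenius case.

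In (c), part (b) gives $\|H\|\prec\alpha+\zeta$ and $\|\sum_iJ_iJ_i^\top\|\prec\zeta^2$. By Eq.~\eqref{poly} it suffices to bound $H\dot H^\top$, whose columns are $HJ_ix_i^\circ$. Conditionally on $X$, part (b) bounds its squared norm by $\|H\|^2\|\sum_iJ_iJ_i^\top\|+\max_i\|HJ_i\|_F^2$. Now
\[
\|HJ_i\|_F\le\|H-\E_{x_i}H\|_F\|J_i\|+\|(\E_{x_i}H)J_i\|_F .
\]
The first term is $\prec\alpha\zeta$ by Eq.~\eqref{infl}. In the second the two factors are independent, so by Jensen's inequality its mean square is at most $\|\E H^\top H\|\,\E\|J_i\|_F^2\lesssim\zeta^2\alpha^2$.
\end{proof}

\section{The Expansion of a Bootstrap Copy}

Let $w_{bs}$ count the draws of column $s$ in copy $b$. Put $\xi_{bs}=w_{bs}-1$ and $h=t^{-1/2}$. Let $W$ be the diagonal $kt\times kt$ matrix with entries $w_{bs}/(kt)$, so that $\tr W=1$. We have $w_{bs}\prec1$. Burkholder's inequality, applied to the $t$ independent draws, gives
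\begin{equation}\label{xi}
\sum_s\xi_{bs}^2=t+O_\prec(\sqrt t),\qquad\sum_s\xi_{bs}q_s\prec\sqrt t,
\end{equation}
whenever the $q_s\prec1$ are independent of copy $b$.

For a standard Gaussian $x\in\mathbb R^t$, put $y_s=(x_s^2-1)/\sqrt2$ and
\[
\mu_0=h\sum_sx_s,\quad\nu_0=h\sum_sy_s,\quad\mu_b=h\sum_s\xi_{bs}x_s,\quad\nu_b=h\sum_s\xi_{bs}y_s .
\]
All four are $\prec1$. The variance of $x$ in copy $b$ and its standardized entries are
\begin{equation}\label{phi}
v_b=1+\sqrt2h(\nu_0+\nu_b)-h^2(\mu_0+\mu_b)^2,\qquad\varphi_{bs}(x)=\frac{x_s-h(\mu_0+\mu_b)}{\sqrt{v_b}} .
\end{equation}
Thus $\Cb_{ij}=\varphi(x_i)^\top W\varphi(x_j)$, with $\varphi_{bs}=0$ for a degenerate copy. Below, $\Sigma$ and Hermite components refer to $x$ alone.

\begin{lemma}\label{exp}
Let $n\le t^{\ell+1}$. There is an odd polynomial $F=M+L+\Delta$ from $\mathbb R^t$ to $\mathbb R^{kt}$, determined by the draws, with the following properties.
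\begin{enumerate}
\item[(a)] The matrix $K_{ij}=F(x_i)^\top F(x_j)$ satisfies $\|t^\ell\Cb-K\|\prec1/t$.
\item[(b)] The values of $L$ span a space of dimension $O(t^\ell)$, and $\|\Delta\|\prec h$.
\item[(c)] $M_d=0$ if $c_d=0$, and
\[
|\tr\Sigma(M_d)-c_d|\prec h,\qquad\|\Sigma(M_d)-c_dW\|_F^2\prec\frac1{kt^2}+\frac1{t^{\ell+1}},\qquad\|\nabla M\|^2\prec\frac1k+h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expand Eq.~\eqref{phi} in the displayed powers of $h$ up to order $4\ell+3$, and multiply the resulting vector by $t^{\ell/2}W^{1/2}$. This defines the odd polynomial $F$. Taylor's theorem applies outside an event of probability smaller than any power of $1/t$, and $w_{bs}\varphi_{bs}^2\le t$ always. So the error in each entry of $\Cb$ is $\prec t^{-2\ell-2}$, which gives (a).

The terms of order above $\ell$ contribute $O_\prec(h)$ to $F$ and go into $\Delta$. Among the rest, put into $L$ every monomial with at most $\ell$ factors from $\{x_s,\mu_b,\nu_b\}$. Whatever $b$ and $s$ are, such monomials lie in the span of $O(t^\ell)$ functions: a monomial in $\mu_0,\nu_0$ times at most $\ell$ of the $x_r,y_r$. A map whose coordinates lie in that span has values in a space of at most that dimension. The only terms left are $x_s\sum_j\alpha_j\mu_b^{2j}\nu_b^{\ell-2j}$.

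Define
\[
\Gamma^j_{bs}=h^\ell\sum\xi_{br_1}\cdots\xi_{br_\ell}\;x_{r_1}\cdots x_{r_{2j}}\,y_{r_{2j+1}}\cdots y_{r_\ell},\qquad M_{bs}=\sqrt{\frac{w_{bs}}{kt}}\;x_s\sum_j\alpha_j\Gamma^j_{bs},
\]
where the first sum runs over distinct indices different from $s$. By inclusion--exclusion, $\Gamma^j_{bs}$ is a polynomial in the power sums $h^{i+i'}\sum_{r\ne s}\xi_{br}^{i+i'}x_r^iy_r^{i'}$. Those with $i+i'=1$ equal $\mu_b$ or $\nu_b$ up to $O_\prec(h)$. The others are $\prec1$ and equal their means over $x$ up to $O_\prec(h)$. Hence, up to $O_\prec(h)$, $\Gamma^j_{bs}-\mu_b^{2j}\nu_b^{\ell-2j}$ is a polynomial in $\mu_b,\nu_b$ of degree at most $\ell-2$, with coefficients $\prec1$ that depend only on copy $b$. Absorbing these two corrections into $\Delta$ and $L$ proves (b).

The $j$-th term of $M$ has pure Hermite degree $d=2\ell-2j+1$, and monomials in the $x_r,y_r$ with distinct indices are orthonormal. For two pairs $(b,s)$ and $(b',s')$, let $S_i$ be the sum of $\prod_r\xi_{br}\xi_{b'r}$ over $i$-tuples of distinct indices outside $\{s,s'\}$. Matching monomials gives
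\[
\E_x\big[x_s\Gamma^j_{bs}\,x_{s'}\Gamma^j_{b's'}\big]=\frac{(2j)!\,(\ell-2j)!}{t^\ell}\times\begin{cases}S_\ell,&s=s',\\ 2j\,\xi_{bs'}\xi_{b's}\,S_{\ell-1},&s\ne s'.\end{cases}
\]
By inclusion--exclusion and Eq.~\eqref{xi}, $S_i=t^i(1+O_\prec(h))$ if $b=b'$, and $S_i\prec t^{i/2}$ otherwise. The entries of $kt(\Sigma(M_d)-c_dW)$ are therefore $\prec h$ on the diagonal, $\prec h^2$ if only $b=b'$, $\prec h^\ell$ if only $s=s'$, and $\prec h^{\ell+1}$ otherwise. There are at most $kt$, $kt^2$, $k^2t$ and $k^2t^2$ entries of these kinds. This proves the first two bounds in (c).

For the last one, we have seen that $\sum_j\alpha_j\Gamma^j_{bs}=\pi_b+O_\prec(h)$ for a polynomial $\pi_b$ in $\mu_b,\nu_b$. So, up to $O_\prec(h)$ in Frobenius norm, $\nabla M$ has rows $\sqrt{w_{bs}/(kt)}\,(\pi_be_s+x_s\nabla\pi_b)$. The first summands form a matrix with orthogonal columns of norm $\prec h$. For the second, $\nabla\mu_b=h(\xi_{br})_r$ and $\nabla\nu_b=\sqrt2h(\xi_{br}x_r)_r$. By Eq.~\eqref{xi}, $\langle\nabla\pi_b,\nabla\pi_{b'}\rangle$ is $\prec1$ for $b=b'$ and $\prec h$ otherwise. The second matrix thus has squared norm $\prec(1+kh)/k$.
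\end{proof}

From now on I condition on the draws. W.h.p.\ they are such that $\max w_{bs}\le t^{o(1)}$, the bounds of Lemma~\ref{exp} hold in $L^2$ over the data up to factors $t^{o(1)}$, and the empirical law of the $w_{bs}$ converges, with its first two moments, to the Poisson law. I fix such draws, so all expectations below are over the data.

\section{The Shrinkage Target}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $\ell=1$ and $\varepsilon=t^{-\delta/2}$. Let $w_b,\xi_b\in\mathbb R^t$ be the vectors of copy $b$, and $\Omega=k^{-1}\sum_b(\operatorname{diag}w_b-w_bw_b^\top/t)$. Each summand is positive semidefinite, has norm at most $\max_sw_{bs}$, and has mean $(1-1/t)(I-\mathbf 1\mathbf 1^\top/t)$ over the draws. By Eq.~\eqref{nck} we may also require of the draws that
\begin{equation}\label{omega}
\|\Omega-(I-\mathbf 1\mathbf 1^\top/t)\|\prec\varepsilon,\qquad\Big\|\sum_b\xi_b\xi_b^\top\Big\|\prec k+t .
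\end{equation}

Centering each copy is the orthogonal projection $P_0$ of $\mathbb R^{kt}$ that removes the direction $(\sqrt{w_{bs}})_s$ from each block $b$. Let $v_0=1+\sqrt2h\nu_0-h^2\mu_0^2$ be the sample variance. Outside a negligible event, $v_b^{-1/2}=v_0^{-1/2}-h\nu_b/\sqrt2+O_\prec(h^2)$. Also $\nu_b=\Gamma^0_{bs}+h\xi_{bs}y_s$. Hence
\[
\Cb=ZZ^\top,\qquad Z=(Z_0+hH+Z_1)P_0,
\]
where $Z_0$ has entries $\sqrt{w_{bs}/(kt)}\,x_{is}v_0(x_i)^{-1/2}$ and $H$ has rows $M(x_i)^\top$. Each of the $k$ blocks of $Z_1$ is $h^2(kt)^{-1/2}$ times a sum of $(x_{is})$ and $(x_{is}y_{is})$, each multiplied on both sides by diagonal matrices of norm $\prec1$. These two $n\times t$ matrices have squared norm $\prec n+t$ by Lemma~\ref{gram}(b). So $\|Z_1\|\prec h\varepsilon$.

If $\widehat X$ is the standardized data matrix, then $Z_0P_0Z_0^\top=\widehat X\Omega\widehat X^\top/t$. By Eq.~\eqref{omega}, this lies between $(1\pm O_\prec(\varepsilon))C$.

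The matrix $\Sigma=\Sigma(M)$ is block diagonal in $s$, with entries $\sqrt{w_{bs}w_{b's}}\sum_{r\ne s}\xi_{br}\xi_{b'r}/(2kt^2)$. So Eq.~\eqref{omega} gives $(n+t)\|\Sigma\|\prec\varepsilon^2$. Since $\E HH^\top=(\tr\Sigma)R^{\circ3}$, Lemmas~\ref{gram}(c) and~\ref{exp}(c) yield
\[
\|HH^\top-\tfrac12R^{\circ3}\|\prec\varepsilon .
\]

The rows of $Z_0P_0$ lie in a fixed space of dimension at most $t$. Let $P_1$ project onto it. Then $\tr P_1\Sigma\le t\|\Sigma\|$. Also $\tr(I-P_0)\Sigma\prec1/t$, because $\Sigma$ restricted to one block $b$ is diagonal with entries $\prec1/(kt)$. Lemma~\ref{gram}(b) gives $\|HP_1\|+\|H(I-P_0)\|\prec\varepsilon$. Therefore
\[
Z=Z_0P_0+hH(I-P_1)+O_\prec(h\varepsilon).
\]
The first two terms have orthogonal row spaces, so their Gram matrices add. As $R^{\circ3}\succeq I/\Lambda$, all errors are relative errors of size $O_\prec(\varepsilon)$.
\end{proof}

\section{The Low-Rank Part and the Smallest Eigenvalue}

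Assume now the hypotheses of Theorem~\ref{t2}, and keep $\varepsilon=t^{-\delta/2}$. For large $t$ we have $kt\ge n$, so $\|W\|\prec1/n$ and $k\ge t^\delta$. Call an odd polynomial $\Phi:\mathbb R^t\to\mathbb R^{kt}$ \emph{regular} if, for all $d$,
\begin{equation}\label{reg}
\|\Sigma(\Phi)\|\prec\frac1n,\quad\|\nabla\Phi\|\prec\varepsilon,\quad\big|\|\Phi_d\|_{L^2}-\sqrt{c_d}\big|\prec\varepsilon,\quad\|\Sigma(\Phi_d)-c_dW\|_F\prec\frac\varepsilon{\sqrt n}.
\end{equation}
Let $H$ have rows $\Phi(x_i)^\top$ and let $J_i=\nabla\Phi(x_i)$. For any set $\mathcal B$ of rows, Lemma~\ref{gram}(b) gives
\begin{equation}\label{JJ}
\|H\|\prec1,\qquad\Big\|\sum_{i\in\mathcal B}J_iJ_i^\top\Big\|\prec\frac{|\mathcal B|}n+\varepsilon^2 .
\end{equation}

\begin{lemma}\label{split}
There are two regular polynomials, with matrices $H$ and $H_+$, and matrices $\Psi$ and $S\succeq0$, such that
\[
K=HH^\top+\Psi S\Psi^\top,\qquad H_+H_+^\top=HH^\top+\Psi\Psi^\top,\qquad\|\Psi^\top\Psi-I\|\prec\varepsilon .
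\]
\end{lemma}

\begin{proof}
Put $c=\sum_dc_d$. Let $P$ be the orthogonal projection whose kernel is spanned by the values of $L$ and by the eigenvectors of $\Sigma(\Delta)$ and of $\Sigma(M)-cW$ with eigenvalue above $1/n$. By Lemma~\ref{exp}, $\|\Sigma(M_d)-c_dW\|_F\prec\varepsilon/\sqrt n$, and the kernel has dimension
\[
r_0\lesssim t^\ell+n\tr\Sigma(\Delta)+n^2\|\Sigma(M)-cW\|_F^2\prec n\varepsilon^2 .
\]
Let the vector $\psi$ list an $L^2$-orthonormal basis of the span of the coordinates of $(I-P)F$. It has at most $r_0$ entries, all odd. Let $\Psi$ have rows $\psi(x_i)^\top/\sqrt n$. Lemma~\ref{gram}(b) gives $\|\Psi^\top\Psi-I\|\prec\varepsilon$. Embed the values of $\psi$ isometrically in $\ker P$, and take the polynomials $PF$ and $PF+\psi/\sqrt n$. The two identities are then immediate.

Both polynomials have the form $PM+Y$, with $\|Y\|_{L^2}\prec\varepsilon$ and $\|\Sigma(PM)\|+\|\Sigma(Y)\|\prec1/n$. This gives the first bound in Eq.~\eqref{reg}. Moreover
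\[
\E\|(I-P)M\|^2\le cr_0\|W\|+\sqrt{r_0}\,\|\Sigma(M)-cW\|_F\prec\varepsilon^2 .
\]
So both are within $O_\prec(\varepsilon)$ of $M$ in $L^2$, which gives the second and third bounds. The fourth follows from $\|PWP-W\|_F\le2\sqrt{r_0}\|W\|$ and from the general inequality $\|\E Y'Y^\top\|_F\le\|\Sigma(Y')\|^{1/2}\|Y\|_{L^2}$, applied to the Hermite components.
\end{proof}

The next lemma is where the invertibility threshold enters.

\begin{lemma}\label{low}
For regular $\Phi$ and fixed $\eta\in(0,1)$, w.h.p.\ $HH^\top\succeq c_*t^{-\eta}I$, where $c_*>0$ is a constant.
\end{lemma}

\begin{proof}
Write $x_i=x_i'+\Lambda^{-1/2}z_i$. Here the $z_i$ are independent standard vectors, and $X'$ is independent of them with $\mathcal N(0,R-I/\Lambda)$ columns. Divide the rows into $\lceil t^\eta\rceil$ nearly equal blocks, and fix a block $\mathcal B$. Let $\mathcal F$ be generated by $X'$ and the $z_j$ with $j\notin\mathcal B$. Let $\Pi$ project onto the orthogonal complement of the $n$ vectors
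\[
\Phi(x_j)\quad(j\notin\mathcal B),\qquad\E[\Phi(x_i)\mid\mathcal F]\quad(i\in\mathcal B).
\]
Given $\mathcal F$, the vectors $\Pi\Phi(x_i)$ with $i\in\mathcal B$ are independent and centered. Their Gram matrix $N$ thus has a diagonal conditional mean.

Let $p=2\ell+1$. The components of $\Phi$ of degree above $p$ are $O_\prec(\varepsilon)$. The sum of the others, as a polynomial in $z_i$, has top Hermite component $\Lambda^{-p/2}\Phi_p(z_i)$. Since $\|I-\Pi\|_F\le\sqrt n$, Eq.~\eqref{reg} gives
\[
\E[N_{ii}\mid\mathcal F]\ge\Lambda^{-p}\tr\Pi\Sigma(\Phi_p)-O_\prec(\varepsilon)=\Lambda^{-p}c_p\tr\Pi W-O_\prec(\varepsilon).
\]
The matrix $W$ has $(1-1/e+o(1))kt$ eigenvalues of size at least $1/(kt)$, and $\Pi$ has corank at most $n$. Hence
\[
\tr\Pi W\ge1-\frac1e-\frac1\gamma-o(1),
\]
which is bounded away from zero.

By the Poincar\'e inequality, the conditional covariances of the $\Phi(x_i)$ add up to at most $\E[\sum_{i\in\mathcal B}J_iJ_i^\top\mid\mathcal F]$. So Lemma~\ref{gram}(c), applied conditionally to the $z_i$, and Eq.~\eqref{JJ} give $\|N-\E[N\mid\mathcal F]\|\prec t^{-\eta/2}+\varepsilon$. Thus w.h.p.\ $N\succeq2c_*I$ for all blocks at once.

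Given a unit vector $v\in\mathbb R^n$, choose a block with $\|v_{\mathcal B}\|^2\ge t^{-\eta}/2$. Then $\|H^\top v\|^2\ge\|\Pi H^\top v\|^2=v_{\mathcal B}^\top Nv_{\mathcal B}\ge c_*t^{-\eta}$.
\end{proof}

\section{The Resolvent}

Let $\Phi$ be regular. Put $\theta=\varepsilon^{1/5}$, take a deterministic $B$ with $I\preceq B\preceq3I$, and define
\[
G=(HH^\top+\theta B)^{-1},\qquad Q=I-H^\top GH,\qquad\bar Q=\E Q .
\]
Then $\|G\|\le1/\theta$, $\|GH\|\le\theta^{-1/2}$, $0\preceq Q\preceq I$ and $\|I-Q\|_F\le\sqrt n$. Differentiation gives
\begin{equation}\label{diff}
\begin{aligned}
d(H^\top G)&=Q\,dH^\top G-H^\top G\,dH\,H^\top G,\\
dQ&=-Q\,dH^\top GH-H^\top G\,dH\,Q .
\end{aligned}
\end{equation}
In particular, $Q$ is a $2\theta^{-1/2}$-Lipschitz function of $H$.

\begin{lemma}\label{ibp}
For every deterministic symmetric $D$ with $\|D\|\prec1$,
\[
\Big\|\E[HDH^\top G]-\sum_{d\ge3}\tr\big(D\bar Q\,\Sigma(\Phi_d)\big)\,R^{\circ d}\,\E G\Big\|\prec\varepsilon\theta^{-3/2}.
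\]
\end{lemma}

\begin{proof}
Take unit vectors $a,a'$ and put $v=H^\top Ga$. Then $a'^\top HDH^\top Ga=\sum_ia_i'\langle D\Phi(x_i),v\rangle$. Since $c_1=0$, Lemma~\ref{gram}(a) shows that $\Phi_1$ contributes $O_\prec(\varepsilon\theta^{-1/2})$. For the other components, define
\[
\hat J_i=D\sum_{d\ge3}\frac{\nabla\Phi_d(x_i)}d,\qquad U_j=\sum_ia_i'R_{ij}\hat J_i,\qquad\rho_j^2=\sum_i(a_i'R_{ij})^2 .
\]
We have $\sum_j\rho_j^2\le\Lambda$. The $\hat J_i$ are centered, so Lemma~\ref{gram}(a) gives $\|U_j\|\prec\varepsilon\rho_j$ and $\|U_j\|_F\prec\rho_j$.

Use the identity $d\,\Phi_d=\sum_s(x_s\partial_s-\partial_s^2)\Phi_d$ and integrate by parts. The second derivatives cancel because $R_{ii}=1$. By Eq.~\eqref{diff}, the components with $d\ge3$ contribute
\begin{equation}\label{stein}
\sum_j\E\langle U_j,\nabla_{x_j}v\rangle=\sum_j\E\big[(Ga)_j\langle U_j,QJ_j\rangle\big]-\sum_j\E\big[(H^\top Ge_j)^\top U_jJ_j^\top v\big].
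\end{equation}
By the Cauchy--Schwarz inequality and Eq.~\eqref{JJ}, the last sum is $\prec\varepsilon/\theta$. Hermite orthogonality gives $\E[\nabla\Phi_d(x_j)\nabla\Phi_d(x_i)^\top]=d\,R_{ij}^{d-1}\Sigma(\Phi_d)$, and therefore
\[
\E\langle U_j,\bar QJ_j\rangle=\sum_ia_i'\sum_{d\ge3}R_{ij}^d\tr\big(D\bar Q\,\Sigma(\Phi_d)\big).
\]
Since $\|Ga\|\le1/\theta$, the lemma will follow from
\begin{equation}\label{claim}
\big\|\langle U_j,QJ_j\rangle-\E\langle U_j,\bar QJ_j\rangle\big\|_{L^2}\prec\rho_j\varepsilon\theta^{-1/2}.
\end{equation}

\emph{The variance.} Let $J=\nabla\Phi$. By the symmetry of second derivatives and Eq.~\eqref{poly},
\[
\sup_{\|e\|=1}\|\partial_eJ\|_F^2=\sup_{\|e\|=1}\E_{x^\circ}\|\dot Je\|^2\le\E_{x^\circ}\|\dot J\|^2\prec\varepsilon^2,
\]
and likewise for $\hat J$. Hence, uniformly over $\|dX\|_F\le1$,
\[
\|dJ_j\|_F\prec\varepsilon,\qquad\|dU_j\|_F\prec\varepsilon\rho_j,\qquad\|dH\|_F\prec\varepsilon,\qquad\|dQ\|_F\prec\varepsilon\theta^{-1/2}.
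\]
The Poincar\'e inequality bounds the standard deviation of $\langle U_j,QJ_j\rangle$ as required.

\emph{The mean.} Write $\E_j=\E_{x_j}$ and $Q_j=\E_jQ-\bar Q$. The matrix $Q_j$ is centered, independent of $x_j$, and of norm at most one. We have
\[
\begin{aligned}
\E\langle U_j,(Q-\bar Q)J_j\rangle={}&\E\langle U_j,(Q-\E_jQ)J_j\rangle+\E\langle\E_jU_j,Q_jJ_j\rangle\\
&+\sum_ia_i'R_{ij}\,\E\langle\hat J_i-\E_j\hat J_i,Q_jJ_j\rangle .
\end{aligned}
\]
The first term is $\prec\rho_j\theta^{-1/2}\varepsilon$ by Eq.~\eqref{infl}. In the second, independence replaces $J_j$ by $\E J_j=\nabla\Phi_1$, whose Frobenius norm is $\prec\varepsilon$.

In the sum, the term $i=j$ vanishes. For $i\ne j$, let $g=(x_i-R_{ij}x_j)/\sqrt{1-R_{ij}^2}$. Conditioning on $x_i,x_j$ replaces $Q_j$ by
\[
\E[Q\mid g]-\bar Q=\E[Q-\E_gQ\mid g].
\]
By Eq.~\eqref{infl}, the Frobenius norm of this matrix has $L^2$ norm $\prec\theta^{-1/2}$. Also $\|\hat J_i-\E_j\hat J_i\|_F\prec|R_{ij}|$ by the Poincar\'e inequality. The sum is therefore $\prec\varepsilon\theta^{-1/2}\sum_i|a_i'|R_{ij}^2\lesssim\rho_j\varepsilon\theta^{-1/2}$. This proves Eq.~\eqref{claim}.
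\end{proof}

Define $\chi(z)=\tr W(I+znW)^{-1}$ and $f_t(z)=z\chi(z)$. On bounded intervals $f_t\to f$ and $f_t'\to f'$ uniformly, and $f_t''$ is bounded. Define $m_t$ and $\beta_t$ from $f_t$ as in Eq.~\eqref{mb}, so that $m_t\to m$ and $\beta_t\to\beta$. Let $V(B)$ be the bracket in Eq.~\eqref{two} with $\beta_t$ in place of $\beta$. It is linear in $B$.

\begin{lemma}\label{res}
For every deterministic unit vector $a$, w.h.p.
\begin{equation}\label{expand}
a^\top Ga=m_t\,a^\top T^{-1}a-\theta\,m_t^2\,V(B)+O(\theta^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\tr W\bar Q\in[0,1]$ and $z=\tau(T\,\E G)=O(1/\theta)$. We apply Lemma~\ref{ibp} with $D=I$ and with $D=nW(I+znW)^{-1}$. In both cases Eq.~\eqref{reg} gives
\[
\tr\big(D\bar Q\,\Sigma(\Phi_d)\big)=c_d\tr(D\bar QW)+O_\prec(\varepsilon).
\]
For the first choice this uses $\|I-\bar Q\|_F\le\sqrt n$, and for the second $\|D\|_F\le n\|W\|^{1/2}\prec\sqrt n$.

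Note that $HH^\top G=I-\theta BG$ and $\varepsilon\theta^{-5/2}=\theta^{5/2}$. The first choice therefore yields
\begin{equation}\label{EG}
\|\E G-(\kappa T+\theta B)^{-1}\|=O(\theta^2).
\end{equation}
For the second, the normalized trace reads $n^{-1}\tr D(I-\bar Q)=z\tr(D\bar QW)+O(\theta^2)$. This rearranges to $\kappa=\chi(z)+O(\theta^2)$.

By Eq.~\eqref{EG},
\[
\kappa z=1-\theta\,\tau\big(B(\kappa T+\theta B)^{-1}\big)+O(\theta^2).
\]
So $f_t(z)\le1+O(\theta)$. Since $f(\infty)>1$, $z$ is bounded, and then $\kappa$ is bounded away from zero. With $\tau_B=\tau(BT^{-1})$, both $\kappa z$ and $f_t(z)$ now equal $1-\theta z\tau_B+O(\theta^2)$. It follows that
\[
z=m_t-\theta\,\frac{m_t\tau_B}{f_t'(m_t)}+O(\theta^2),\qquad\frac1\kappa=m_t-\theta\,m_t^2\beta_t\tau_B+O(\theta^2).
\]
Inserting this in Eq.~\eqref{EG} proves Eq.~\eqref{expand} for the mean. The standard deviation of $a^\top Ga$ is $\prec\varepsilon\theta^{-3/2}$ by the Poincar\'e inequality.
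\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We first restore the low-rank part. Take $H$, $H_+$, $\Psi$ and $S$ from Lemma~\ref{split}, with resolvents $G$ and $G_+$. Put $N=\Psi^\top G\Psi$ and $v=\Psi^\top Ga$. Woodbury's identity gives
\[
0\le a^\top Ga-a^\top(K+\theta B)^{-1}a\le v^\top N^{-1}v,\qquad a^\top Ga-a^\top G_+a=v^\top(I+N)^{-1}v .
\]
Lemma~\ref{res} applies to both $G$ and $G_+$, so the last quantity is $O(\theta^2)$ w.h.p.

Fix $\eta>0$ with $t^{3\eta}\theta\to0$. Since $\|H\|\prec1$ and $\|\Psi^\top\Psi-I\|\prec\varepsilon$, w.h.p.\ $N\succeq t^{-\eta}I$, and so $N^{-1}\preceq(1+t^\eta)(I+N)^{-1}$. Hence $a^\top(K+\theta B)^{-1}a$ obeys Eq.~\eqref{expand} with error $O(t^\eta\theta^2)$.

Next we remove $\theta$. As $K\succeq HH^\top$, Lemma~\ref{low} gives $\|K^{-1}\|\lesssim t^\eta$ w.h.p. Expanding $(K+\theta B)^{-1}$, we obtain
\[
a^\top K^{-1}a-\theta\,a^\top K^{-1}BK^{-1}a=m_t\,a^\top T^{-1}a-\theta\,m_t^2V(B)+O(t^{3\eta}\theta^2).
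\]
The leading terms and polarization give Eq.~\eqref{one} for $K^{-1}a$. For symmetric $B'$ with $\|B'\|\le1$, subtract the identities for $B=2I$ and $B=2I+B'$, and divide by $\theta$. This gives Eq.~\eqref{two} for $K^{-1}a$. Finally, by Lemma~\ref{exp}(a), $t^\ell\Cb$ is invertible w.h.p.\ and its inverse is within $o(1)$ of $K^{-1}$ in norm.
\end{proof}

\section{The Realized Risk}

\begin{proof}[Proof of Corollary~\ref{cor}]
Equation~\eqref{risk} is Theorem~\ref{t2} with $a'=a$ and $B=R$.

Since $n/t\to\infty$, w.h.p.\ $X^\top X\succeq\frac n{2\Lambda}I$. Also $\E\|X^\top a'\|^2\le\Lambda t$ for every deterministic unit vector $a'$. So $a$ and $Ra$ are asymptotically orthogonal to the range of $X$. The same holds for the range of $C$, because all sample variances tend to one uniformly.

The weights of a rotationally invariant estimator have the form $v=\lambda a+v'$, with $v'$ in the range of $C$. We may assume $v^\top Rv\le\Lambda$, since otherwise there is nothing to prove. Then $\|v'\|=O(1)$, and $a^\top v=1$ forces $\lambda=1+o_P(1)$. Thus
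\[
v^\top Rv\ge\lambda^2a^\top Ra+2\lambda\,v'^\top Ra=a^\top Ra-o_P(1).
\]

The Fourier transforms of $e^{-d|z|}$ and $e^{-|z|}$ have ratio $d(1+\omega^2)/(d^2+\omega^2)\in[1/d,d]$. For $R_{ij}=e^{-|z_i-z_j|}$ this gives $R/d\preceq R^{\circ d}\preceq dR$. So $N=R^{1/2}T^{-1}R^{1/2}$ has condition number at most $p^2$. Let $e$ be the unit vector along $R^{-1/2}a$. Dividing Eq.~\eqref{risk} by $\mathcal R(R)=1/a^\top R^{-1}a$ gives
\[
\frac{e^\top N^2e}{(e^\top Ne)^2}+\beta\,\frac{\tau(N)}{e^\top Ne}+o_P(1).
\]
Kantorovich's inequality bounds the first term by $(p^2+1)^2/(4p^2)$, and the second is at most $\beta p^2$. This is Eq.~\eqref{markov}. The last claim follows from $(R^{-1})_{ii}=(1+\rho^2)/(1-\rho^2)$.
\end{proof}

In the last example, which is the problem of hedging one asset with all the others, Eq.~\eqref{risk} is explicit for $\ell=1$. The matrix $T^{-1}$ is tridiagonal, and with $\lambda=\rho^3/(1+\rho^6)$,
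\[
\mathcal R(\Cb)\to1-4\lambda\rho+2\lambda^2(1+\rho^2)+\beta(1-2\lambda\rho).
\]
At $\rho=0.9$ this is about $0.107+0.143\beta$. Knowing $R$ exactly gives $0.105$, whereas no rotationally invariant estimator has limiting risk below $1$. The bootstrap does not always win: for $R=I$ its risk tends to $1+\beta$, against an optimum of $1$.

\section{Discussion}

Bootstrap averaging acts as a shrinkage whose target is a function of the true correlations. When $n$ is polynomially larger than $t$, cleaning the eigenvalues does no better than ignoring the correlations, while the bootstrap can come close to the optimal risk without being given any structure. The constant $\beta$ measures the cost of using few copies. It diverges at the threshold of Ref.~\cite{bon}, so $k$ should be chosen from Eq.~\eqref{mb} rather than from invertibility alone.

The results are asymptotic. They assume Gaussian data and a bounded population spectrum, which excludes a market mode of size $n$. They do not cover the crossovers $n\asymp t^2,t^3,\dots$, nor bounded $k$ at fixed $n/t$. The comparison is with rotationally invariant estimators only; methods that exploit sparsity or a known ordering of the objects may do better.

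\end{document}
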